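\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\small

\title{\bf The maximal perimeter of a log-concave measure\\ and its thinnest convex shell}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Let $\mu$ be a probability measure with a log-concave density on $\R^n$. Let $\Gamma(\mu)$ be the supremum of the $\mu$-perimeters of convex bodies, and let $Q_\mu(r)$ be the supremum of the measures of convex shells of width $r$. We prove that $1-Q_\mu$ is log-concave, which gives the sharp inequality
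$$Q_\mu(r)\gr 1-e^{-r\Gamma(\mu)}.$$
We also show that $1/\Gamma(\mu)$ is equivalent, up to absolute constants, to the least standard deviation of a convex function whose gradient has length one. This is a counterpart, for the maximal perimeter, of E.~Milman's equivalence between isoperimetry and concentration. The consequences include a sharp dimension-free stability estimate for $\Gamma$ in total variation, a tensorization inequality, and Ball's $n^{1/4}$ bound for densities whose logarithm has bounded Hessian.
\end{abstract}

\section{Introduction}

We ask which property of a log-concave probability measure is expressed by its maximal perimeter. Our main result shows that the maximal perimeter is, up to absolute constants, the reciprocal of the width of the thinnest convex shell that carries most of the mass.

All measures on $\R^n$ in this paper are probability measures with a density. For such a measure $\mu$ and a convex body $A$, set
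$$\mu^+(\partial A)=\liminf_{\epsilon\to0^+}\frac{\mu\big((A+\epsilon B_2^n)\setminus A\big)}{\epsilon},\qquad \Gamma(\mu)=\sup_A\mu^+(\partial A).$$
Brazitikos, Giannopoulos, Hmadi and Tziotziou \cite{BGHT} proved that $\Gamma(\mu)\ls Cn^{3/2}$ when $\mu$ is isotropic and log-concave. In this class $\Gamma(\mu)$ is now known to range between $cn^{1/4}$ and $Cn$ (see \S1.3). These extremal bounds say little about an individual measure. Moreover, the definition of $\Gamma(\mu)$ involves the density only near a hypersurface, which may enclose an arbitrarily small part of the mass. It is therefore not clear that $\Gamma(\mu)$ is related to the bulk of $\mu$ at all.

\medskip

\noindent{\bf \S 1.1. Main results.}
For a convex body $A$ and $r\gr0$, let $A_{-r}=\{x:x+rB_2^n\subseteq A\}$. We call $A\setminus A_{-r}$ a convex shell of width $r$, and we define
$$Q_\mu(r)=\sup\{\mu(A\setminus A_{-r}):A\subset\R^n\text{ is a convex body}\}.$$

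\begin{theorem}\label{th:main}
Let $\mu$ be a log-concave probability measure on $\R^n$. Then $1-Q_\mu$ is log-concave on $[0,\infty)$, and
$$1-e^{-r\Gamma(\mu)}\ls Q_\mu(r)\ls r\,\Gamma(\mu)\qquad\text{for all }r\gr0.$$
\end{theorem}

The upper bound is elementary. The lower bound says that a single convex body of large perimeter, however small its measure, forces almost all of $\mu$ into a thin convex shell. It is an equality for the exponential distribution on the line, and it cannot be improved in any dimension (Remark~\ref{rem:sharp}).

At the cost of a constant, the shells can be taken from a single function. Define
$$\sigma(\mu)=\inf\Big\{\sqrt{\Var_\mu(\phi)}:\ \phi:\R^n\to\R\text{ is convex and }|\nabla\phi|=1\text{ almost everywhere}\Big\}.$$
The particular choice $\phi(x)=|x|$ gives the usual thin-shell width.

\begin{theorem}\label{th:formula}
Let $\mu$ be a log-concave probability measure on $\R^n$. There is a convex piecewise affine function $\phi$ with $|\nabla\phi|=1$ almost everywhere such that
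\begin{equation}\label{eq:tail}
\mu(\{|\phi|>r\})\ls2e^{-r\Gamma(\mu)/6}\qquad\text{for all }r\gr0.
\end{equation}
Moreover,
$$\frac{1}{\sqrt{12}\,\sigma(\mu)}\ls\Gamma(\mu)\ls\frac{12}{\sigma(\mu)}.$$
\end{theorem}

This is a variational characterization, not a closed formula in terms of the density. Its advantage is that it is insensitive to perturbations of the measure. We write $d_{\rm TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, and $H(\nu\,|\,\mu)$ for the relative entropy.

\begin{theorem}\label{th:stability}
Let $\mu$ be log-concave, and let $\nu$ be any probability measure with a density on $\R^n$. If $\theta=\Gamma(\nu)/\Gamma(\mu)<1$, then
\begin{equation}\label{eq:tv}
d_{\rm TV}(\mu,\nu)\gr1-\theta+\theta\ln\theta.
\end{equation}
For every $\theta\in(0,1)$, equality holds for a pair of log-concave measures on $\R$. Furthermore, without any restriction on $\theta$,
\begin{equation}\label{eq:entropy}
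\Gamma(\mu)\ls4\big(1+H(\nu\,|\,\mu)\big)\,\Gamma(\nu).
\end{equation}
\end{theorem}

In particular $\Gamma(\nu)\gr\big(1-\sqrt{2d_{\rm TV}(\mu,\nu)}\big)\Gamma(\mu)$. Also, two log-concave measures that have one percent of their mass in common have the same maximal perimeter up to an absolute constant. The next theorem shows that, up to a factor $2$, it suffices to test bodies of measure close to $1/2$.

\begin{theorem}\label{th:profile}
Let $\mu$ be a log-concave probability measure on $\R^n$, and let $p,\eta\in(0,1)$. There is a convex body $A$ such that $|\mu(A)-p|\ls\eta$ and
$$\mu^+(\partial A)\gr(1-\eta)\min\{p,1-p\}\,\Gamma(\mu).$$
\end{theorem}

In Section~\ref{sec:5} we apply these results to particular classes of measures.

\smallskip
(i) The constant $\Gamma^{(s)}(\mu)$ of \cite{BGHT} is defined by testing only symmetric convex bodies. In Proposition~\ref{prop:symmetric} we show that $\Gamma(\mu)\ls3\Gamma^{(s)}(\mu)$ for every even log-concave $\mu$.

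\smallskip
(ii) For isotropic densities proportional to $\exp(-\|x\|_K^p)$, $p\gr1$, an $O(n)$ bound is given in \cite[\S5.2]{BGHT}. In Theorem~\ref{th:homogeneous} we show that the optimal bound for this class has order $\sqrt{n\min\{p,n\}}$.

\smallskip
(iii) In Theorem~\ref{th:product} we prove that, for log-concave factors of arbitrary dimensions,
$$c\Big(\sum_i\Gamma(\mu_i)^4\Big)^{1/4}\ls\Gamma(\mu_1\otimes\cdots\otimes\mu_k)\ls\sum_i\Gamma(\mu_i).$$

\smallskip
(iv) In Theorem~\ref{th:smooth} we prove that $\Gamma(\mu)\ls C\sqrt\beta\,n^{1/4}$ whenever $\mu$ has density $e^{-V}$ with $\|\nabla^2V\|_{\rm op}\ls\beta$. Here $V$ need not be convex.

\medskip

\noindent{\bf \S 1.2. Elements of the proof.}
Start with a polytope $A$ of large perimeter. By Pr\'ekopa's theorem, $\mu(A_{-r})$ decays exponentially at a rate at least $\mu^+(\partial A)$. The difficulty lies outside $A$, because the measure of the complement of $A+rB_2^n$ is not log-concave in $r$. For example, if $A$ is the intersection of a half-space with a body of large perimeter, then the measure of $A+rB_2^n$ rises quickly at first and then stalls, as the half-space takes over.

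We therefore move the facets at different speeds. The weighted area of a facet is a log-concave function of all the support numbers, and it increases when the other facets move outwards. Hence there is a \emph{largest} polytope in which every facet retains at least the fraction $e^{-t}$ of its original weighted area, and the support numbers of this polytope are concave in $t$. Concavity forces the measure of the complement to decay at least as fast as the facet areas. Combining this outer estimate with the inner one, at a shell of maximal measure, gives Theorem~\ref{th:main}. Discarding the facets that move fast gives Theorem~\ref{th:formula}.

\medskip

\noindent{\bf \S 1.3. Background and related work.}
For the standard Gaussian measure, Ball \cite{Ball} proved that $\Gamma(\gamma_n)\ls4n^{1/4}$, and Nazarov \cite{Nazarov} proved a matching lower bound. Livshyts treated rotationally invariant log-concave measures in \cite{L14}. Her lower bound in \cite{L21}, together with the thin-shell theorem of Klartag and Lehec \cite{KL}, gives $\Gamma(\mu)\gr cn^{1/4}$ for every isotropic log-concave $\mu$; see \cite[\S1.3]{BGHT}. Theorems~\ref{th:main} and~\ref{th:formula} turn this into
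$$Q_\mu(r)\gr1-e^{-crn^{1/4}}\qquad\text{and}\qquad\sigma(\mu)\ls Cn^{-1/4}.$$
The upper bound in the isotropic case was improved from $Cn^2$ in \cite{L21} to $Cn^{3/2}$ in \cite{BGHT}, and then to the optimal $Cn$ by Eskenazis, Giannopoulos and Tziotziou \cite{EGT}.

Convex shells arise in the multivariate Berry--Esseen theorem, where the Gaussian case of the inequality $Q_\mu(r)\ls r\Gamma(\mu)$ is a standard tool; see Bentkus \cite{Bentkus} and Rai\v{c} \cite{Raic}. For the uniform measure on a convex body $K$, the lower bound in Theorem~\ref{th:main} follows from the Brunn--Minkowski inequality for the inner parallel bodies of $K$. In that case there is no mass outside $K$ to control.

The model for our statements is the theorem of E.~Milman \cite{Milman}. He showed that the reciprocal of the Cheeger constant of a log-concave measure is equivalent to the \emph{largest} standard deviation of a $1$-Lipschitz function, and he deduced that the Cheeger constant is stable in total variation. His proof uses the concavity of the isoperimetric profile, which concerns sets of minimal perimeter and does not apply here.

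Prescribing weighted facet areas is a weighted Minkowski problem; see \cite{L19,HXZ}. Solving such a problem by taking an extremal subsolution is Perron's method, which is classical in the theory of convex polyhedra (see \cite{Alexandrov}). The point of Section~\ref{sec:3} is its interaction with log-concavity.

\section{Notation and preliminaries}\label{sec:2}

We write $|\cdot|$ for the Euclidean norm, $B_2^n$ for its unit ball and $\lambda$ for the $(n-1)$-dimensional Hausdorff measure. The letters $c,C$ stand for positive absolute constants. Inequalities between vectors in $\R^N$ are understood coordinatewise, and $\one=(1,\dots,1)$.

\medskip

\noindent{\bf \S 2.1. Convex bodies and shells.}
If $A=\bigcap_i\{x:\langle x,u_i\rangle\ls h_i\}$ with $|u_i|=1$, then $A_{-r}=\bigcap_i\{x:\langle x,u_i\rangle\ls h_i-r\}$. Every convex body is a decreasing intersection of polytopes, and every closed convex set is the increasing union of its intersections with large balls. Hence $Q_\mu(r)$ is unchanged if the supremum is taken over polytopes, or over all closed convex sets. For finitely many $u_i$ we have
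\begin{equation}\label{eq:shell}
A\setminus A_{-r}=\{-r<\phi\ls0\},\qquad\text{where }\phi(x)=\max_i\big(\langle x,u_i\rangle-h_i\big).
\end{equation}
The level sets of this $\phi$ have Lebesgue measure zero, and $|\nabla\phi|=1$ almost everywhere.

\begin{lemma}\label{lem:coarea}
Let $\nu$ be a probability measure with a density, let $\phi:\R^n\to\R$ be convex, and let $a<b$. Then
$$\int_{\{a<\phi<b\}}|\nabla\phi|\,d\nu\ls(b-a)\,\Gamma(\nu).$$
If $\phi$ is a maximum of finitely many affine functions and tends to $+\infty$ at infinity, then $\Gamma(\nu)$ may be replaced by the supremum of $\nu^+(\partial\{\phi\ls t\})$ over $t\in(a,b)$ with $t>\min\phi$.
\end{lemma}

\begin{proof}
We begin with the second assertion. Let $f$ be a Borel density of $\nu$. By the coarea formula, the integral equals $\int_a^b\int_{\{\phi=t\}}f\,d\lambda\,dt$. For $t>\min\phi$, the set $A=\{\phi\ls t\}$ is a polytope with boundary $\{\phi=t\}$, and its unit facet normals lie in a fixed finite set.

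For each such normal $u$ we have $\epsilon^{-1}\int_0^\epsilon f(x+su)\,ds\to f(x)$ for almost every $x$. By the coarea formula again, for almost every $t$ this holds $\lambda$-almost everywhere on $\{\phi=t\}$. The right prisms of height $\epsilon$ over the facets of $A$ are disjoint subsets of $(A+\epsilon B_2^n)\setminus A$. Fatou's lemma therefore gives $\int_{\{\phi=t\}}f\,d\lambda\ls\nu^+(\partial A)$ for almost every $t>\min\phi$.

For a general $\phi$, let $\ell_1,\ell_2,\dots$ be supporting affine functions at a dense sequence of points. The functions $\max\{\ell_1,\dots,\ell_N,\|x\|_\infty-N\}$ converge pointwise to $\phi$, so their gradients converge almost everywhere. Another application of Fatou's lemma completes the proof.
\end{proof}

\begin{corollary}\label{cor:slope}
For every probability measure $\nu$ with a density, $Q_\nu(r)\ls r\Gamma(\nu)$ for all $r>0$, and $Q_\nu(r)/r\to\Gamma(\nu)$ as $r\to0^+$.
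\end{corollary}

\begin{proof}
The inequality follows from \eqref{eq:shell} and Lemma~\ref{lem:coarea}. Since $(A+rB_2^n)_{-r}=A$, we also have $\mu^+$-type bounds in the other direction: $\nu^+(\partial A)\ls\liminf_{r\to0^+}Q_\nu(r)/r$ for every convex body $A$.
\end{proof}

\noindent{\bf \S 2.2. Log-concave probability measures.}
We use Pr\'ekopa's theorem \cite{Prekopa}: integrating a log-concave function in some of its variables gives a log-concave function of the others. By a log-concave random vector in $\R^N$ we mean an affine image of a vector with a log-concave density, so its law may be degenerate.

A log-concave measure is isotropic if it has mean zero and identity covariance. Each one-dimensional marginal of such a measure has density at most $1$, and gives mass at least $1/e$ to $(0,\infty)$ by Gr\"unbaum's lemma; see \cite[\S2.2 and Section~3]{BGHT}. Thus
\begin{equation}\label{eq:halfspace}
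\mu(\{x:\langle x,u\rangle\ls h\})\ls1-1/e+\max\{h,0\}\qquad\text{for }|u|=1.
\end{equation}
Finally, $0<\Gamma(\mu)<\infty$ for every log-concave $\mu$. Finiteness follows from the isotropic case, since $\Gamma(T_*\mu)\ls\|T^{-1}\|_{\rm op}\Gamma(\mu)$ for $T\in GL_n$.

\section{The distribution function of a log-concave vector}\label{sec:3}

Call a random vector $Y$ in $\R^N$ \emph{regular} if $Y=Y^0+\epsilon Z$, where $Y^0$ is log-concave, $Z$ is an independent standard Gaussian vector and $\epsilon>0$. Subvectors of a regular vector are regular. The density $g$ of $Y$ is positive, smooth and log-concave. The distribution function $G(h)=\PP(Y\ls h)$ is smooth, and
$$G(h)=\int_{\{z\gr0\}}g(h-z)\,dz,\qquad\partial_iG(h)=\int_{\{z\gr0,\ z_i=0\}}g(h-z)\,dz.$$
One may think of $\partial_iG(h)$ as the weighted area of the $i$-th facet. We need the following properties.

\smallskip
(a) The functions $G$ and $\partial_iG$ are positive and log-concave, by Pr\'ekopa's theorem.

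(b) The function $\partial_iG(h)$ is nondecreasing in $h_j$ for every $j\ne i$.

(c) We have $\partial_iG(h)\ls g_i(h_i)$, where the density $g_i$ of $Y_i$ tends to zero at $\pm\infty$.

\smallskip
\noindent The log-concavity of $G$ gives the inner estimate
\begin{equation}\label{eq:inner}
G(h)\ls G(a)\exp\Big(\frac{\langle\nabla G(a),h-a\rangle}{G(a)}\Big)\qquad\text{for all }a,h\in\R^N.
\end{equation}
The corresponding inequality for $1-G$ is false in general. We shall prove that it holds along a suitable curve starting at any given point $a$.

\begin{lemma}\label{lem:largest}
Let $Y$ be regular, let $a\in\R^N$ and put $m=\nabla G(a)$. For $t\gr0$ the set
$$D_t=\{h\in\R^N:\nabla G(h)\gr e^{-t}m\}$$
is convex and has a largest element $h(t)\gr a$. Moreover:
\begin{enumerate}
\item[\rm(i)] $\nabla G(h(t))=e^{-t}m$;
\item[\rm(ii)] each $h_i(t)$ is continuous, concave and nondecreasing on $[0,\infty)$, and tends to $+\infty$;
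\item[\rm(iii)] $1-G(h(t))\ls e^{-t}(1-G(a))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $D_t$ contains $a$. It is convex by (a) and compact by (c). By (b), it contains the coordinatewise maximum of any two of its points. Hence a maximizer of $\sum_ih_i$ over $D_t$ is its largest element.

If $\partial_iG(h(t))>e^{-t}m_i$ for some $i$, we could increase $h_i(t)$ slightly. By (b), the other constraints would remain valid, contrary to maximality. This proves (i).

The sets $D_t$ increase with $t$, and (a) gives
$$(1-\alpha)D_s+\alpha D_t\subseteq D_{(1-\alpha)s+\alpha t}\qquad\text{for }0\ls\alpha\ls1.$$
Thus each $h_i$ is nondecreasing and concave. The limit $h(0^+)$ lies in $D_0$ and dominates $h(0)$, so $h$ is also continuous at zero. If some $h_i(t)$ were bounded, then
$$e^{-t}m_i=\partial_iG(h(t))\gr\partial_iG\big(a+(h_i(t)-a_i)e_i\big)$$
would be bounded away from zero as $t\to\infty$. This proves (ii).

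Put $U(t)=1-G(h(t))$ and $v(t)=\langle m,h(t)-a\rangle$. By (ii), both functions are locally absolutely continuous, $v'$ is nonnegative and nonincreasing, and $U(t)\to0$ as $t\to\infty$. By (i),
\begin{equation}\label{eq:U}
-U'(t)=e^{-t}v'(t)\qquad\text{almost everywhere.}
\end{equation}
Therefore, for almost every $t$,
$$U(t)=\int_t^\infty e^{-s}v'(s)\,ds\ls e^{-t}v'(t)=-U'(t).$$
It follows that $e^tU(t)\ls U(0)\ls1-G(a)$, which is (iii).
\end{proof}

\begin{proposition}\label{prop:outer}
Let $Y$ be regular, let $a\in\R^N$, and put $m=\nabla G(a)$ and $q=1-G(a)$. There is a continuous nondecreasing curve that starts at $a$, tends to $+\infty$ in every coordinate, and at each of its points $h$ satisfies
\begin{equation}\label{eq:outer}
\nabla G(h)\gr\frac{1-G(h)}{q}\,m\qquad\text{and}\qquad1-G(h)\ls q\exp\Big(-\frac{\langle m,h-a\rangle}{q}\Big).
\end{equation}
\end{proposition}

\begin{proof}
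Follow the segment from $a$ to $h(0)$, and then the curve $h(t)$ of Lemma~\ref{lem:largest}. The segment lies in $D_0$, so on it $\nabla G\gr m$ and $1-G\ls q$. This gives the first inequality on the segment. On the rest of the curve it follows from (i) and (iii).

The curve is nondecreasing and locally absolutely continuous. Hence the first inequality shows that $\ln(1-G(h))+\langle m,h-a\rangle/q$ does not increase along it. This is the second inequality.
\end{proof}

We can now prove a statement about maxima of log-concave vectors, with arbitrary dependence between the coordinates.

\begin{theorem}\label{th:maxima}
Let $Y$ be a log-concave random vector in $\R^N$, none of whose coordinates is almost surely constant. Then the function
$$R(r)=1-\sup_{h\in\R^N}\PP\Big(-r<\max_i(Y_i-h_i)\ls0\Big)$$
is log-concave on $[0,\infty)$.
\end{theorem}

\begin{proof}
In terms of the distribution function,
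\begin{equation}\label{eq:R}
R(r)=\inf_{h\in\R^N}\big[1-G(h)+G(h-r\one)\big].
\end{equation}
The coordinates of $Y$ have bounded densities, so $G$ and $R$ are Lipschitz. The distribution function $\E\,G(h-\epsilon Z)$ of $Y+\epsilon Z$ converges to $G$ uniformly as $\epsilon\to0$. Since log-concavity passes to pointwise limits, we may assume that $Y$ is regular.

Fix $r>0$. The expression in \eqref{eq:R} extends continuously to $[-\infty,\infty]^N$ and attains its minimum at some point $a$. As $R(r)<1$, no coordinate of $a$ equals $-\infty$, and at least one is finite. Delete the coordinates for which $a_i=+\infty$, and write $G$ for the distribution function of the remaining subvector. Its competitors still give upper bounds for $R$, by letting the deleted coordinates tend to $+\infty$.

Minimality gives $\nabla G(a)=\nabla G(a-r\one)=:m$. Put
$$q=1-G(a),\qquad p=G(a-r\one),\qquad\kappa=\frac{\langle m,\one\rangle}{p+q},$$
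so that $R(r)=p+q>0$. Using $a$ itself as a competitor, we get
\begin{equation}\label{eq:left}
R(r-s)\ls R(r)\big(1+\kappa s+o(s)\big)\qquad\text{as }s\to0^+.
\end{equation}
Now let $s\gr0$, and choose $h$ on the curve of Proposition~\ref{prop:outer} with $\langle m,h-a\rangle=q\kappa s$. Then $1-G(h)\ls qe^{-\kappa s}$. On the other hand, \eqref{eq:inner} at the point $a-r\one$ gives
$$G(h-(r+s)\one)\ls p\exp\Big(\frac{q\kappa s-(p+q)\kappa s}{p}\Big)=pe^{-\kappa s}.$$
Adding the two estimates, we obtain
\begin{equation}\label{eq:right}
R(r+s)\ls R(r)e^{-\kappa s}\qquad\text{for all }s\gr0.
\end{equation}

Suppose that $\ln R$ is not concave. Then there are $r_0<r_1$ and an affine function $\ell$ such that $\ln R-\ell$ vanishes at $r_0$ and $r_1$, and attains a negative minimum over $[r_0,r_1]$ at an interior point $r$. At this point, \eqref{eq:left} implies that $-\ell'\ls\kappa$. By \eqref{eq:right},
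$$\ln R(r_1)\ls\ln R(r)+\ell'\cdot(r_1-r)<\ell(r_1),$$
a contradiction.
\end{proof}

\section{Concentration on convex shells}\label{sec:4}

In this section $\mu$ is log-concave, $X$ has law $\mu$, and $\Gamma=\Gamma(\mu)$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
For a finite family of unit vectors $u_i$, apply Theorem~\ref{th:maxima} to $Y_i=\langle X,u_i\rangle$. By \eqref{eq:shell}, $1-Q_\mu$ is the infimum of the resulting functions $R$ over all such families. An infimum of log-concave functions is log-concave.

Since $Q_\mu(0)=0$, it follows that
$$1-Q_\mu(r)\ls(1-Q_\mu(s))^{r/s}\qquad\text{for }0<s<r.$$
By Corollary~\ref{cor:slope}, the right-hand side tends to $e^{-r\Gamma}$ as $s\to0^+$. The same corollary gives the upper bound for $Q_\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stability}]
By Theorem~\ref{th:main} and Corollary~\ref{cor:slope},
$$d_{\rm TV}(\mu,\nu)\gr Q_\mu(r)-Q_\nu(r)\gr1-e^{-r\Gamma}-\theta r\Gamma.$$
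The choice $r\Gamma=\ln(1/\theta)$ gives \eqref{eq:tv}.

For equality, let $\mu$ have density $e^{-x}$ on $[0,\infty)$, and let $\nu$ have density $\min\{\theta,e^{-x}\}$ on $[-b,\infty)$, where $b>0$ is chosen so that the total mass is one. On the line, the maximal perimeter of a log-concave measure is twice the supremum of its density \cite[\S5.4]{BGHT}. Thus $\Gamma(\nu)/\Gamma(\mu)=\theta$, while
$$d_{\rm TV}(\mu,\nu)=\int_0^\infty(e^{-x}-\theta)_+\,dx=1-\theta+\theta\ln\theta.$$

To prove \eqref{eq:entropy}, assume that $H=H(\nu\,|\,\mu)$ is finite and put $r=2(H+1)/\Gamma$. By Theorem~\ref{th:main}, some shell of width $r$ has a complement $E$ with $\ln(1/\mu(E))\gr2(H+\ln2)$. The standard inequality $\nu(E)\ln(1/\mu(E))\ls H+\ln2$ gives $\nu(E)\ls1/2$. Hence $r\Gamma(\nu)\gr Q_\nu(r)\gr1/2$.
\end{proof}

The two remaining theorems need a starting point for the curves of Section~\ref{sec:3}.

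\begin{lemma}\label{lem:start}
Let $0<\gamma<\Gamma$. There is a polytope with unit facet normals $u_1,\dots,u_N$ and the following property. Let $Y_i=\langle X,u_i\rangle$, and let $G_\epsilon$ be the distribution function of $Y+\epsilon Z$. For every sufficiently small $\epsilon>0$ there is $a\in\R^N$ with $\langle\nabla G_\epsilon(a),\one\rangle\gr\gamma$.
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:slope}, some polytope has a shell of width $r>0$ and measure greater than $r\gamma$. In terms of its support numbers $h$, this says that $G_0(h)-G_0(h-r\one)>r\gamma$. Since $G_\epsilon\to G_0$ uniformly, the same holds for $G_\epsilon$ when $\epsilon$ is small. Apply the mean value theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:formula}]
Apply Lemma~\ref{lem:start} with $\gamma=e\Gamma/3$, and take $\epsilon$ so small that also $\PP(\epsilon\|Z\|_\infty\ls1/\Gamma)\gr9/10$. Let $m=\nabla G_\epsilon(a)$, let $h(t)$ be the curve of Lemma~\ref{lem:largest}, and put $w=h(1)-h(0)\gr0$.

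Integrating \eqref{eq:U} over $[0,1]$ gives $\langle m,w\rangle\ls e$. Consequently, the set $I=\{i:w_i\ls6/\Gamma\}$ satisfies
$$\sum_{i\in I}m_i\gr\gamma-e\Gamma/6=e\Gamma/6.$$
Define
$$M=\max_{i\in I}\big(Y_i+\epsilon Z_i-h_i(1)\big),\qquad\phi(x)=\max_{i\in I}\big(\langle x,u_i\rangle-h_i(1)\big).$$
For $i\in I$ and $s\gr0$, concavity gives $h_i(1+s)\ls h_i(1)+6s/\Gamma$. Hence, by Lemma~\ref{lem:largest}(iii),
$$\PP(M>6s/\Gamma)\ls1-G_\epsilon(h(1+s))\ls e^{-1-s}.$$
The function $t\mapsto\PP(M\ls t)$ is log-concave and at most one. By property (b) and Lemma~\ref{lem:largest}(i), its derivative at zero is at least $e^{-1}\sum_{i\in I}m_i\gr\Gamma/6$. Therefore $\PP(M\ls-r)\ls e^{-r\Gamma/6}$ for $r\gr0$. Altogether,
$$\PP(|M|>r)\ls(1+e^{-1})e^{-r\Gamma/6},$$
and this is trivially true for $r<0$ as well. Since $|M-\phi(X)|\ls\epsilon\|Z\|_\infty$ and $Z$ is independent of $X$,
$$\tfrac9{10}\,\PP(|\phi(X)|>r)\ls\PP(|M|>r-1/\Gamma)\ls(1+e^{-1})e^{1/6}e^{-r\Gamma/6}.$$
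This proves \eqref{eq:tail}. Integration gives $\E\,\phi(X)^2\ls144/\Gamma^2$, so $\sigma(\mu)\ls12/\Gamma$.

Conversely, let $\phi$ be any convex function with $|\nabla\phi|=1$ almost everywhere. By Lemma~\ref{lem:coarea}, $\phi(X)$ has a density bounded by $\Gamma$. Among such random variables, the variance is least for the uniform distribution on an interval of length $1/\Gamma$. Thus $\sigma(\mu)^2\gr1/(12\Gamma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:profile}]
Fix $\gamma\in(0,\Gamma)$ and $\delta\in(0,p/3)$. Apply Lemma~\ref{lem:start} with $\epsilon$ so small that $|G_\epsilon-G_0|\ls\delta^2$. We first find $h$ with
$$G_\epsilon(h)=p\qquad\text{and}\qquad\langle\nabla G_\epsilon(h),\one\rangle\gr\gamma':=\min\{p,1-p\}\gamma.$$
If $G_\epsilon(a)\ls p$, take $h$ on the curve of Proposition~\ref{prop:outer} and use the first inequality in \eqref{eq:outer}. Otherwise take $h=a-s\one$ with $s>0$; log-concavity then gives $\langle\nabla G_\epsilon(h),\one\rangle/p\gr\gamma$.

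Choose $r>0$ with $G_\epsilon(h-r\one)=p-\delta$. By \eqref{eq:inner},
$$r\gamma'\ls p\ln\frac p{p-\delta}\ls\frac{\delta}{1-\delta/p}.$$
The function $\phi(x)=\max_i(\langle x,u_i\rangle-h_i)$ tends to $+\infty$ at infinity, and $\mu(\{-r<\phi<0\})\gr\delta-2\delta^2$. By Lemma~\ref{lem:coarea}, there is $t\in(-r,0)$ such that $A=\{\phi\ls t\}$ is a convex body with
$$\mu^+(\partial A)\gr(1-3\delta)\delta/r\gr(1-3\delta)(1-\delta/p)\gamma'.$$
Also $|\mu(A)-p|\ls\delta+\delta^2$. It remains to take $\delta$ small and $\gamma$ close to $\Gamma$.
\end{proof}

For later use, note that if $\phi$ is the function of Theorem~\ref{th:formula} and $\xi=\Gamma\phi(X)/24$, then
\begin{equation}\label{eq:moments}
\PP(|\xi|>s)\ls2e^{-4s}\qquad\text{and hence}\qquad\E e^{2|\xi|}\ls3.
\end{equation}

\section{Bounds under additional structure}\label{sec:5}

\noindent{\bf \S 5.1. Even measures.}
Recall that $\Gamma^{(s)}(\mu)$ is the supremum of $\mu^+(\partial A)$ over convex bodies with $A=-A$.

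\begin{proposition}\label{prop:symmetric}
If $\mu$ is even and log-concave, then $\Gamma(\mu)\ls3\Gamma^{(s)}(\mu)$.
\end{proposition}

\begin{proof}
Put $r=2/\Gamma(\mu)$. Since $1-e^{-2}>5/6$, some polytope has a shell $\{-r<\phi\ls0\}$ of measure at least $5/6$, with $\phi$ as in \eqref{eq:shell}. The even function $\max\{\phi(x),\phi(-x)\}$ then takes values in $(-r,0)$ on a set of measure at least $2/3$. The second assertion of Lemma~\ref{lem:coarea} gives $r\Gamma^{(s)}(\mu)\gr2/3$.
\end{proof}

\noindent{\bf \S 5.2. Homogeneous potentials.}
The dilation argument of \cite{BGHT} is efficient for bodies that contain a fixed ball around the origin. Theorem~\ref{th:main} reduces the general problem to such bodies.

\begin{lemma}\label{lem:dilation}
Let $\mu$ be isotropic and log-concave, and let $D\gr1$. Suppose that $\mu(A)-\mu(e^{-s}A)\ls Ds$ for all $s>0$ and all convex bodies $A$ containing the origin. Then $\Gamma(\mu)\ls27D$.
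\end{lemma}

\begin{proof}
We may assume that $r=3/\Gamma(\mu)\ls1/8$. By Theorem~\ref{th:main}, there is a convex body $A$ with $\mu(A\setminus A_{-r})\gr9/10$. Applying \eqref{eq:halfspace} to its supporting half-spaces, we see that $A\supseteq\frac14B_2^n$. By convexity,
$$e^{-8r}A\subseteq(1-4r)A\subseteq A_{-r}.$$
Hence $9/10\ls8rD=24D/\Gamma(\mu)$.
\end{proof}

The inequality $\mu((1+\delta)A)\ls e^{2n\delta}\mu(A)$ for centered log-concave measures \cite[Lemma~4.2]{BGHT} shows, by iteration, that $D=2n$ is always admissible. This recovers the linear bound of \cite{EGT}. For homogeneous potentials one can do better.

\begin{theorem}\label{th:homogeneous}
Let $p\gr1$, and let $K$ be a convex body with the origin in its interior and gauge $\|\cdot\|_K$. If the measure $\mu$ with density proportional to $\exp(-\|x\|_K^p)$ is isotropic, then
$$\Gamma(\mu)\ls C\sqrt{n\min\{p,n\}}.$$
For every $n$ and $p$, this order is attained when $K$ is a suitable multiple of $[-1,1]^n$.
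\end{theorem}

\begin{proof}
Let $X$ have law $\mu$. The variable $T=\|X\|_K^p$ has the gamma distribution with mean and variance $n/p$. Differentiating under the integral sign gives
$$\frac d{ds}\mu(e^sA)=\E\big[(n-pT)\,1_{\{X\in e^sA\}}\big]\ls\sqrt{np}.$$
Thus Lemma~\ref{lem:dilation} applies with $D=\min\{\sqrt{np},2n\}$.

Now let $K$ be the multiple of the cube for which $\mu$ is isotropic, and put $\rho=\|X\|_\infty$. Given $\rho$, the vector $X$ is uniform on the boundary of $[-\rho,\rho]^n$, so $\E\rho^2\ls3\,\E X_1^2=3$. For $s\gr0$, the function $k(s)=\ln\E T^s$ satisfies
$$k''(s)=\sum_{j\gr0}(n/p+s+j)^{-2}\ls p/n+p^2/n^2.$$
Since $\rho$ is proportional to $T^{1/p}$,
$$\frac{\Var(\rho)}{\E\rho^2}\ls\ln\frac{\E\rho^2}{(\E\rho)^2}=k(2/p)-2k(1/p)\ls\frac1{np}+\frac1{n^2}.$$
Taking $\phi=\|\cdot\|_\infty$ gives $\sigma(\mu)^2\ls6/(n\min\{p,n\})$, and Theorem~\ref{th:formula} gives the lower bound.
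\end{proof}

\noindent{\bf \S 5.3. Products of factors of arbitrary dimension.}
The upper bound below uses the telescoping argument of \cite[\S5.5]{BGHT}. The lower bound is a nonlinear version of Nazarov's random construction \cite{Nazarov}, in which the functions supplied by Theorem~\ref{th:formula} replace the coordinates.

\begin{theorem}\label{th:product}
Let $\mu_i$ be a log-concave probability measure on $\R^{n_i}$ for $1\ls i\ls k$, and let $\mu=\mu_1\otimes\cdots\otimes\mu_k$. Then
$$c\Big(\sum_i\Gamma(\mu_i)^4\Big)^{1/4}\ls\Gamma(\mu)\ls\sum_i\Gamma(\mu_i).$$
\end{theorem}

Gaussian measures and cubes, respectively, show that the exponents $4$ and $1$ are optimal.

\begin{proof}
The Euclidean ball is contained in the product of the balls of the factors. Taking inner parallel sets in one factor at a time and applying Fubini's theorem, we get
\begin{equation}\label{eq:subadditive}
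Q_\mu(r)\ls\sum_iQ_{\mu_i}(r).
\end{equation}
Corollary~\ref{cor:slope} now gives the upper bound.

Let $X=(X_1,\dots,X_k)$ have law $\mu$, and let $\phi_i$ be the function of Theorem~\ref{th:formula} for $\mu_i$. Put
$$b_i=\Gamma(\mu_i)/24,\qquad\xi_i=b_i\phi_i(X_i),\qquad b=\Big(\sum_ib_i^4\Big)^{1/4},\qquad\epsilon_i=b_i^2/b^2,$$
so that $\sum_i\epsilon_i^2=1$. For $S\subseteq\{1,\dots,k\}$, let $\zeta_S$ be independent Gumbel variables, independent of $X$, with $\PP(\zeta_S\ls t)=\exp(-e^{-t})$. Consider the random convex function
$$\Phi(x)=\max_S\Big(\zeta_S+\sum_{i\in S}\big(b_i\phi_i(x_i)+\ln\epsilon_i\big)\Big).$$
We use the two standard identities for maxima of Gumbel variables. First, given $X$, the variable $\Phi(X)-\sum_i\ln(1+\epsilon_ie^{\xi_i})$ is again a Gumbel variable. By \eqref{eq:moments},
$$\Var(\Phi(X))\ls\pi^2/6+\sum_i\epsilon_i^2\,\E e^{2\xi_i}\ls5.$$
Second, given $X$, the maximizing set $S^*$ equals $S$ with probability proportional to $\prod_{i\in S}\epsilon_ie^{\xi_i}$. Since the $X_i$ are independent, so are the events $\{i\in S^*\}$, and
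$$\PP(i\in S^*)=\E\frac{\epsilon_ie^{\xi_i}}{1+\epsilon_ie^{\xi_i}}\gr\frac{\epsilon_i}{e+1}\,\PP(\xi_i\gr-1)\gr\frac{\epsilon_i}4.$$
Almost surely $W:=|\nabla\Phi(X)|^2=\sum_{i\in S^*}b_i^2$. Thus $\E W\gr b^2/4$ and $\Var(W)\ls b^2\E W\ls4(\E W)^2$. The Paley--Zygmund inequality gives $\PP(W\gr b^2/8)\gr1/20$.

Let $z=\E\,\Phi(X)$. By Chebyshev's inequality, $\PP(|\Phi(X)-z|\gr15)\ls1/40$. Applying Lemma~\ref{lem:coarea} to each realization of $\Phi$, we conclude that
$$\frac{b}{40\sqrt8}\ls\E\big[|\nabla\Phi(X)|\,1_{\{|\Phi(X)-z|<15\}}\big]\ls30\,\Gamma(\mu).\qedhere$$
\end{proof}

\begin{remark}\label{rem:sharp}\rm
A shell of width $r$ on the line has length at most $2r$. Hence the exponential distribution $\mu_1$ has $Q_{\mu_1}(r)=1-e^{-2r}$ and $\Gamma(\mu_1)=2$, which is equality in the lower bound of Theorem~\ref{th:main}. Let $\mu_2$ be the Gaussian measure on $\R^{n-1}$ with covariance $s^2I$. Then \eqref{eq:subadditive} and a test with cylinders give
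$$Q_{\mu_1}(r)\ls Q_{\mu_1\otimes\mu_2}(r)\ls Q_{\mu_1}(r)+r\Gamma(\gamma_{n-1})/s.$$
Letting $s\to\infty$ shows that the bound is sharp in every dimension.
\end{remark}

\noindent{\bf \S 5.4. Potentials with bounded Hessian.}
The exponential integrability in Theorem~\ref{th:formula} allows one to bound the maximal perimeter by integration by parts.

\begin{theorem}\label{th:smooth}
Let $\mu$ be a probability measure on $\R^n$ with density $e^{-V}$, where $V\in C^2(\R^n)$ and $\|\nabla^2V\|_{\rm op}\ls\beta$ everywhere. Then
$$\Gamma(\mu)\ls C\sqrt\beta\,n^{1/4}.$$
\end{theorem}

\begin{proof}
By scaling, assume that $\beta=1/4$. The measure $\mu$ is a mixture, over $y\in\R^n$, of the probability measures with densities proportional to $\exp(-V(x)-|x-y|^2/2)$. By Corollary~\ref{cor:slope}, a common bound for $\Gamma$ passes to mixtures. We may therefore assume that $\frac34I\ls\nabla^2V\ls\frac54I$ and, after a translation, that $X\sim\mu$ is centered.

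We use the covariance representation of Helffer and Sj\"ostrand \cite{HS} in semigroup form. If $P_t$ is the semigroup of the diffusion $dX_t=\sqrt2\,dB_t-\nabla V(X_t)\,dt$, then
$$\mathrm{Cov}_\mu(g_1,g_2)=\int_0^\infty\E\langle\nabla P_tg_1,\nabla g_2\rangle\,dt\qquad\text{for }g_1,g_2\in W^{1,2}(\mu).$$
The derivative $J_t$ of $X_t$ with respect to the initial point $x$ solves $J_t'=-\nabla^2V(X_t)J_t$ with $J_0=I$. Gronwall's inequality gives $\|e^tJ_t-I\|_{\rm op}\ls e^{t/4}-1$. Hence the matrix $\tau(x)=\int_0^\infty\E_xJ_t\,dt$ satisfies $\|\tau-I\|_{\rm op}\ls1/3$.

Let $\psi$ be smooth and convex, with derivatives of at most exponential growth. Taking $g_1=x_i$ and $g_2=\partial_i\psi$, summing over $i$ and integrating by parts, we get
$$\tfrac23\,\E\Delta\psi\ls\E\,\mathrm{tr}(\tau\nabla^2\psi)=\E\langle X,\nabla\psi\rangle=\E\big[\psi\,(\langle X,\nabla V\rangle-n)\big].$$
The Brascamp--Lieb inequality \cite{BL} gives $\E|X|^2\ls4n/3$. A further integration by parts shows that
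$$\E(\langle X,\nabla V\rangle-n)^2=n+\E\langle\nabla^2V\,X,X\rangle\ls8n/3.$$
Thus
\begin{equation}\label{eq:laplace}
\E\Delta\psi\ls\sqrt{6n}\,(\E\psi^2)^{1/2}.
\end{equation}

Now take $\psi=e^{b\phi}$, where $b=\Gamma(\mu)/24$ and $\phi$ is given by Theorem~\ref{th:formula}. This convex function is a maximum of finitely many solutions of $\Delta u=b^2u$. Hence $\Delta\psi\gr b^2\psi$ in the sense of distributions, and its mollifications satisfy the same inequality. Applying \eqref{eq:laplace} to them and passing to the limit gives
$$b^2\,\E\psi\ls\sqrt{6n}\,(\E\psi^2)^{1/2}.$$
By \eqref{eq:moments}, $\E\psi^2\ls3$ and $\E\psi\gr(\E\psi^{-2})^{-1/2}\gr1/\sqrt3$. It follows that $b^2\ls3\sqrt{6n}$.
\end{proof}

Together with the lower bound recalled in \S1.3, Theorem~\ref{th:smooth} shows that every isotropic log-concave measure whose potential is $C^2$ with Hessian at most $\beta I$ has maximal perimeter between $cn^{1/4}$ and $C\sqrt\beta\,n^{1/4}$.

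\footnotesize
\noindent{\bf Keywords:} Maximal perimeter; Convex shells; Concentration of measure; Log-concave probability measures.

\smallskip
\noindent{\bf 2020 MSC:} Primary 52A40; Secondary 52A38, 60D05, 60E15.

\end{document}
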